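# The worst-case integral max-flow min-cut ratio for directed multicommodity flows is $n^{1/2+o(1)}$

Claude

*Autonomous unpublished manuscript*

**Abstract**

We prove that in every directed graph with $n$ vertices and integer edge capacities, the minimum multicut is at most $\sqrt n\,2^{O(\sqrt{\log n})}$ times the maximum *integral* multicommodity flow. A known example shows that the exponent $1/2$ is best possible. The best earlier published bound we know of is $\tilde O(n^{2/3})$, for simple graphs with unit capacities. A cut and a routing within our factor of each other can be found in randomized polynomial time. In particular, the same factor is achievable for the maximum edge disjoint path problem in directed graphs.

&nbsp;

Menger's theorem says that, for one source and one sink, the only obstacle to having many disjoint paths is a small cut. With several source-sink pairs there are three different quantities: the maximum integral flow $\nu$, the maximum fractional flow $F$, and the minimum capacity $\tau$ of a multicut. They satisfy $\nu\le F\le\tau$. In directed graphs both inequalities can be loose by polynomial factors. The ratio $\tau/F$ was bounded by $O(\sqrt n)$ by Gupta [7], by $\tilde O(n^{11/23})$ by Agarwal, Alon and Charikar [1], and by $n^{1/3+o(1)}$ by Bodwin and Samborska [2]. Chuzhoy and Khanna [5] showed that it can be $\tilde\Omega(n^{1/7})$. The ratio $F/\nu$ can be $\Omega(\sqrt n)$ [6, 8].

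An approximate Menger theorem has to bound the product $\tau/\nu$ of these two ratios. The known approach comes from the *edge disjoint path* problem (EDP). One routes short paths greedily, deletes their edges, and then cuts the remaining pairs, all of which are far apart. For simple graphs with unit capacities this gives $O(n^{4/5})$ (Chekuri and Khanna [3]), $O(n^{3/4})$ (Hajiaghayi and Leighton [9]) and $\tilde O(n^{2/3})$ (Varadarajan and Venkataraman [12]). The greedy algorithm itself can lose a factor $\Omega(n^{2/3})$ [3], so this approach goes no further. Even for the smaller ratio $F/\nu$, the $O(\sqrt n)$ bound of Chekuri, Khanna and Shepherd [4] requires the graph to be acyclic or undirected.

Here we determine the exponent of the worst-case ratio $\tau/\nu$. We show that $\tau\le\sqrt n\,2^{O(\sqrt{\log n})}\,\nu$ in every directed graph with integer capacities (Theorem 3.1). Thus the two gaps do not compound: an instance with $F/\nu=n^{1/2-o(1)}$ must have $\tau/F=n^{o(1)}$. The proof yields a randomized $n^{1/2+o(1)}$-approximation for directed EDP, and a factor $n^{1/2-\epsilon}$ is NP-hard to achieve [8]. We do not improve the worst-case bound on $\tau/F$ alone.

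Our starting point is the problem of cutting far pairs, which was singled out in [9]. We change the meaning of "far", so that a long stretch of the graph counts as one step if it offers enough alternative routes. In Section 1 we show that if all pairs are far in this sense, then a short path can be cheaply cut off from all commodities. In Section 2 we show that a near pair can be routed while reserving few edges. Section 3 balances these two facts. Sections 4 and 5 contain consequences and the lower bound.

## 1 Cutting far pairs around a path

We use a formulation which covers both multicommodity flow and EDP. Each edge $e$ has a positive integer capacity $c_e$. There are distinct pairs $(s_i,t_i)$ with $s_i\ne t_i$, and each has a *limit* $m_i\in\{1,2,\dots,\infty\}$. A *routing* is a collection of source-sink paths with at most $m_i$ paths for pair $i$ and at most $c_e$ paths through edge $e$. The maximum size of a routing is $\nu$. A *multicut* deletes edges, paying $c_e$ for each, and drops pairs, paying $m_i$ for each, so that no remaining pair is connected. Its minimum cost is $\tau$. The relaxation is

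$$F=\min\Big\{\sum_e c_ex_e+\sum_i m_iz_i\ :\ \mathrm{dist}_x(s_i,t_i)+z_i\ge1\ \text{ for all } i,\ \ x,z\ge0\Big\},\tag{1}$$

and its dual is the fractional routing problem. Infinite limits give the usual multicut problem. Unit limits and capacities give EDP.

In Sections 1 and 2 we assume that $n$ is sufficiently large and that $G$ has at most $n^5$ edges, all of capacity one. Parallel edges are allowed and give different paths. We write $\log$ for the logarithm to base 2.

Let $H$ be an acyclic subgraph of $G$ without isolated vertices. Let $d(v)$ be the larger of the in-degree and the out-degree of $v$ in $H$. For $\theta\ge0$ and a path $P$ in $H$, define

$$w_\theta(P)=\prod_{v\in V(P)}\frac1{d(v)+\theta},\qquad W_\theta(a,b)=\sum_{P\text{ from }a\text{ to }b}w_\theta(P).$$

One-vertex paths are included. Consider the *damped walk* from $a$. At a vertex $v$ it follows each outgoing edge of $H$ with probability $1/(d(v)+\theta)$, and otherwise it ends. It begins with a given $a$–$b$ path $P$ with probability $(d(b)+\theta)w_\theta(P)$. Hence it ends at $b$ with probability at least $\theta W_\theta(a,b)$. Applying this also to the reverse of $H$, we get

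$$W_\theta(a,b)\le1,\qquad \theta\sum_bW_\theta(a,b)\le1,\qquad\theta\sum_aW_\theta(a,b)\le1.\tag{2}$$

The *resistance* of $P$ is $r(P)=\sum_{v\in V(P)}\ln(1+\theta/d(v))$. Since $(d+2\theta)/(d+\theta)\le(d+\theta)/d$, we have

$$w_0(P)=e^{r(P)}w_\theta(P),\qquad w_\theta(P)\le e^{r(P)}w_{2\theta}(P).\tag{3}$$

A *run* is a path which has resistance at most 1 or is a single vertex. The vertices of any path $P$ can be split into at most $2r(P)+1$ consecutive runs, because in the greedy splitting any two adjacent runs have total resistance more than 1.

Now let $0<\theta\le4n^5$. We call $(a,b)$ a *$\theta$-link* if $W_\theta(a,b)\ge n^{-11}$ for some acyclic subgraph $H$, which we call its *witness*. Let $\rho_\theta(a,b)$ be the least number of $\theta$-links in a chain from $a$ to $b$. This distance satisfies the triangle inequality, and its definition is symmetric under reversing all edges. Every edge is a link, witnessed by itself, since $(1+\theta)^{-2}\ge n^{-11}$. If $\theta\le1/n$, then the two ends of any path form a link, since $(1+1/n)^{-n}\ge1/e$.

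Our first theorem plays the role of choosing a small layer in a breadth-first search.

**Theorem 1.1.** *Let $A\subseteq U$ and $B$ be vertex sets with $U\cap B=\emptyset$. Suppose that $\rho_\theta(a,b)\ge g\ge6$ for all $a\in A$ and $b\in B$. Then there is a set $S$ with $A\subseteq S\subseteq U$ such that at most $16\theta|U|/g$ edges go from $S$ to $(U\cup B)\setminus S$.*

*Proof.* Let $f$ be the maximum number of edge disjoint $A$–$B$ paths in $G[U\cup B]$. By Menger's theorem it suffices to show that $f\le16\theta|U|/g$. Assume $f>0$, and let $H$ be the union of $f$ such paths with the fewest edges in total. Then $H$ is acyclic, none of its edges enters $A$ or leaves $B$, and each of its other vertices has equal in-degree and out-degree. Call these other vertices *interior*.

Form a random $A$–$B$ path $R$ by choosing one of the $f$ edges leaving $A$ uniformly, and then always following a uniformly random outgoing edge of $H$. By induction along a topological order, each edge of $H$ is used with probability $1/f$. So an interior vertex $v$ is visited with probability $d(v)/f$. Since $\ln(1+x)\le x$, the interior of $R$ has expected resistance at most $\theta|U|/f$. With probability at least $1/2$ its resistance is at most $2\theta|U|/f$.

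A given $u$–$v$ path $P$ of interior vertices is a subpath of $R$ with probability
$$\frac{d(u)}f\,d(v)\,w_0(P)\le n^5e^{r(P)}w_\theta(P).$$
We sum this over all $P$ with $r(P)\le1$ whose ends satisfy $W_\theta(u,v)<n^{-11}$. The sum is at most $n^2\cdot en^5\cdot n^{-11}<1/2$.

Hence there is an outcome $R$ whose interior splits into $j\le4\theta|U|/f+1$ runs, each of which is a single vertex or has linked ends. The remaining $j+1$ edges of $R$ are links too. Therefore $g\le2j+1\le8\theta|U|/f+3$, and the bound follows from $g\ge6$. □

Next we cut all commodities away from a short path. The proof uses ball growing as in Leighton and Rao [11]. The idea of treating together everything that meets one short directed path appears in the work of Kawarabayashi and Sidiropoulos [10] on planar graphs.

**Theorem 1.2.** *Suppose that $\rho_\theta(s,t)>\sqrt n$ for every source-sink pair $(s,t)$. Let $p_1,\dots,p_h$ be vertices with $\rho_\theta(p_i,p_j)\le\sqrt n/4$ whenever $i\le j$. Then we can delete $O(\theta\sqrt n\log n)$ edges so that no $p_i$ lies on a walk joining a source-sink pair.*

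*Proof.* All distances refer to $G$ before any deletion. Put $J=\lceil\log n\rceil$ and $g=\sqrt n/(4J)\ge6$. Start with $V'=V$, and consider $p=p_h,p_{h-1},\dots,p_1$ in this order, skipping those which are no longer in $V'$.

Let $B_j=\{v\in V':\rho_\theta(p,v)\le jg\}$. There is a $j$ with $0\le j<J$ and $|B_{j+1}|\le2|B_j|$, since otherwise $|B_J|>n$. Apply Theorem 1.1 with $A=B_j$, $U=B_{j+1}$ and $B=V'\setminus B_{j+1}$. We obtain a set $S\ni p$ with at most $32\theta|S|/g$ edges to $V'\setminus S$, all of whose vertices are within distance $\sqrt n/4$ from $p$. Delete these edges, and remove $S$ from $V'$.

The removed sets are disjoint, so at most $32\theta n/g=O(\theta\sqrt n\log n)$ edges are deleted. A surviving edge which leaves a removed set enters a set removed earlier. So every vertex $t$ which is still reachable from $p_i$ lies in a set grown from some $p_j$ with $j\ge i$. This gives $\rho_\theta(p_i,t)\le\sqrt n/2$.

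Now apply the same procedure to the reverse of $G$ and the reversed sequence, and delete the corresponding edges as well. Then every vertex $s$ which still reaches $p_i$ has $\rho_\theta(s,p_i)\le\sqrt n/2$. A surviving $s$–$t$ walk through $p_i$ implies $\rho_\theta(s,t)\le\sqrt n$, so $(s,t)$ is not a source-sink pair. □

## 2 Routing near pairs

A link may stand for a very long path, so we cannot afford to reserve all its edges. We show that it is enough to reserve a few of them. Put
$$K=2^{\sqrt{\log n}},\qquad\Delta_\theta=\frac{\theta}{4K}.$$
Call a set of edges *$\theta$-sparse* if all its in-degrees and out-degrees are at most $\Delta_\theta$.

Fix $H$ and $0<\theta\le2n^5$. A *random $a$–$b$ path* is a path $P$ of $H$ chosen with probability $w_\theta(P)/W_\theta(a,b)$. We say that $(a,b)$ is *firm* if $W_\theta(a,b)\ge n^{-11}$ and every edge $(u,v)$ of $H$ satisfies
$$\min\{W_\theta(a,u),\,W_\theta(v,b)\}<K\,W_\theta(a,b).$$

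**Theorem 2.1.** *Every $\theta$-link with witness $H$ can be replaced by a chain of fewer than $2K^{11}$ steps, each of which is an edge of $H$ or a firm pair. If $(a,b)$ is firm and $X$ is $\theta$-sparse, then a random $a$–$b$ path uses an edge of $X$ with probability at most $1/2$.*

*Proof.* If the link $(a,b)$ is not firm, take an edge $(u,v)$ which violates the definition. Replace $(a,b)$ by the pair $(a,u)$, the edge $(u,v)$ and the pair $(v,b)$, and continue recursively with both pairs. At each level the value of $W_\theta$ grows by a factor of at least $K$. It starts at $n^{-11}$ or more, and by (2) it never exceeds 1. So the depth is at most $11\sqrt{\log n}$. We end with at most $K^{11}$ firm pairs and fewer than $K^{11}$ edges.

Now let $(a,b)$ be firm. Since $H$ is acyclic, a random $a$–$b$ path uses the edge $(u,v)$ of $H$ with probability
$$\frac{W_\theta(a,u)\,W_\theta(v,b)}{W_\theta(a,b)}\le K\big(W_\theta(a,u)+W_\theta(v,b)\big).$$
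In the sum over the edges of $X$, each vertex occurs at most $\Delta_\theta$ times as $u$ and at most $\Delta_\theta$ times as $v$. By (2), the sum is at most $2K\Delta_\theta/\theta=1/2$. □

We also need random paths to be short for the parameter $2\theta$. Call a path of $H$ *smooth* if its vertices split into at most $30\ln n$ consecutive pieces such that $W_{2\theta}(u,v)\ge n^{-11}$ whenever $u$ precedes $v$ in the same piece.

**Theorem 2.2.** *If $W_\theta(a,b)\ge n^{-11}$, then a random $a$–$b$ path is smooth with probability at least $3/4$.*

*Proof.* By (2) and (3), the $a$–$b$ paths of resistance more than $12\ln n$ have total $w_\theta$-weight at most $n^{-12}W_0(a,b)\le n^{-12}$.

Call a $u$–$v$ path $Q$ *bad* if $r(Q)\le1$ and $W_{2\theta}(u,v)<n^{-11}$. By (3), all bad paths together have $w_\theta$-weight at most $en^{-9}$. From any starting vertex, the damped walk traverses $Q$ with probability at most $(d(v)+\theta)w_\theta(Q)\le3n^5w_\theta(Q)$. So it traverses some bad path with probability at most $9n^{-4}$. Applying the Markov property whenever a bad path is completed, we see that it traverses three vertex disjoint bad paths with probability at most $729n^{-12}$. The walk from $a$ begins with an $a$–$b$ path $P$ with probability at least $w_\theta(P)$, and these events are disjoint. Thus the $a$–$b$ paths containing three disjoint bad paths have total weight at most $729n^{-12}$.

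It follows that, with probability at least $1-730/n$, a random $a$–$b$ path has resistance at most $12\ln n$ and has no three disjoint bad subpaths. The bad subpaths are intervals of the path, so some set of at most two vertices meets all of them. Split the path into runs, and split further so that each of these vertices is a piece by itself. There are at most $24\ln n+5\le30\ln n$ pieces. A piece with more than one vertex has resistance at most 1 and no bad subpath. Hence the path is smooth. □

The *bundle* of a firm pair $(a,b)$ is the distribution of a random $a$–$b$ path conditioned on being smooth. By Theorems 2.1 and 2.2, for every $\theta$-sparse set $X$,

$$\Pr[\text{a path drawn from the bundle avoids }X]\ge1/4.\tag{4}$$

Call a source-sink pair $(s,t)$ *$\theta$-near* if $\rho_\theta(s,t)\le\sqrt n$. For such a pair, apply Theorem 2.1 to each link of a shortest chain, and remove closed subchains from the result. We obtain a sequence of distinct vertices from $s$ to $t$ with at most $2K^{11}\sqrt n$ steps. Each step is either an edge, called a *fixed edge*, or a bundle. We call this a *$\theta$-plan*. A *sample* of the plan is the $s$–$t$ walk obtained by drawing a path independently from each bundle.

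Let $\Theta$ be the set of integer powers of two in $[1/(2n),\,2n^5]$. It has $O(\log n)$ members. Every connected pair is near for the smallest one.

**Corollary 2.3.** *Let $\theta$ be the largest member of $\Theta$ for which some pair is $\theta$-near. Every sample of a $\theta$-plan has a* blocking set *of $O(K^{11}\theta\sqrt n\log^2n)$ edges, that is, a set after whose deletion no vertex of the sample lies on a walk joining a source-sink pair.*

*Proof.* If $\theta\ge n^5$, take all edges. Otherwise $2\theta\in\Theta$, so all pairs have $\rho_{2\theta}(s,t)>\sqrt n$. By smoothness, the sample consists of $O(K^{11}\sqrt n\log n)$ pieces, in each of which every vertex is $2\theta$-linked to every later one. Consecutive pieces share a vertex or are joined by an edge. Group the pieces into $O(K^{11}\log n)$ blocks of at most $\sqrt n/8$ consecutive pieces. The vertex sequence of each block satisfies the hypothesis of Theorem 1.2 for the parameter $2\theta$. Take the union of the resulting edge sets. □

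## 3 Bounding the ratio

We now repeatedly choose plans and delete their fixed edges. The bundles are turned into paths only at the end. For (4) to apply at that point, no vertex may be used too often, and we ensure this by blocking a sample from time to time. A larger $\theta$ makes blocking more expensive, but it also lets us block less often.

**Theorem 3.1.** *For every directed graph with $n\ge2$ vertices and integer capacities, and for any pairs and limits,*
$$\tau\le\sqrt n\;2^{O(\sqrt{\log n})}\,\nu .$$

*Proof.* By adding isolated vertices we may assume that $n$ is large. We first treat graphs with at most $n^5$ edges, all of capacity one.

*The algorithm.* For each $\theta\in\Theta$ we keep a *batch* of plans, initially empty, and we put
$$q_\theta=\max\{1,\lfloor\Delta_\theta/(1000\ln n)\rfloor\}.$$
While some remaining pair is connected in the current graph, we do the following.

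1. Take the largest $\theta\in\Theta$ for which a remaining pair is $\theta$-near in the current graph. Add a $\theta$-plan for such a pair to the batch of $\theta$.
2. Delete the fixed edges of the plan. If its pair $i$ has now received $m_i$ plans in total, drop the pair.
3. If the batch has $q_\theta$ plans, choose one of them uniformly at random and draw a sample of it. Delete a blocking set of this sample, computed by Corollary 2.3 for the graph and the pairs as they were when that plan was made. Start a new batch for $\theta$.

Edges and pairs are only ever removed. So once a sample is blocked, no sample of a later plan can contain any of its vertices. In particular, the blocked samples for one value of $\theta$ are vertex disjoint. Each $\theta$ therefore has at most $n$ complete batches, and the algorithm stops after $O(n^6)$ iterations with a multicut.

*The cost.* Let $N_\theta$ be the number of $\theta$-plans, and let $N=\sum_\theta N_\theta$. Step 2 costs at most $(2K^{11}\sqrt n+1)N$ in total. Step 3 is executed at most $N_\theta/q_\theta$ times for $\theta$, and $\theta/q_\theta\le8000K\ln n$. So the multicut costs $O(K^{12}\sqrt n\log^3n)\,N$, which is
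$$O(K^{12}\sqrt n\log^4n)\cdot\max_\theta N_\theta .\tag{5}$$
It remains to show that, with probability $1-o(1)$, the plans for the maximizing $\theta$ give $N_\theta$ edge disjoint paths in the original graph. Step 2 guarantees that these paths respect the limits.

If $q_\theta=1$, then every $\theta$-plan has a blocked sample. These samples are vertex disjoint, so they contain the required paths. From now on let $q=q_\theta\ge2$ and $\Delta=\Delta_\theta$, so that $\Delta\ge1000\,q\ln n$.

*The load of a vertex.* Let $\mu_j(v)$ be the probability that a sample of the $j$th $\theta$-plan contains $v$. We claim that, with probability $1-o(1)$,
$$\sum_j\mu_j(v)\le\Delta/100\tag{6}$$
for all $v$ and all $\theta$ with $q_\theta\ge2$.

Fix $\theta$ and $v$, and let $\lambda_k$ be the sum of $\mu_j(v)$ over the $k$th batch, so that $\lambda_k\le q$. Given everything up to the completion of this batch, its blocked sample contains $v$ with probability $\lambda_k/q$. Let $M_k=\exp((\lambda_1+\dots+\lambda_k)/q)$ if the first $k$ blocked samples for $\theta$ all miss $v$, and let $M_k=0$ otherwise. We keep $M_k$ constant after the last complete batch. Since $(1-x)e^x\le1$, this is a nonnegative supermartingale with $M_0=1$. So it ever reaches $n^5$ with probability at most $n^{-5}$.

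Suppose that (6) fails, and consider the last batch, complete or not, with $\lambda_k>0$. All earlier blocked samples for $\theta$ miss $v$, and
$$\lambda_1+\dots+\lambda_{k-1}>\Delta/100-q\ge\Delta/200\ge5q\ln n.$$
Hence $M_{k-1}\ge n^5$. A union bound over $\theta$ and $v$ proves the claim.

*The paths.* Fix a run of the algorithm in which (6) holds. We build paths $P_1,P_2,\dots$ for the $\theta$-plans in order, and give up if some vertex comes to lie on $\Delta/2$ or more of them.

Let $X_j$ consist of the edges of $P_1,\dots,P_{j-1}$ and the fixed edges of all $\theta$-plans after the $j$th. The fixed edges of one plan include at most one edge into $v$ and one edge out of $v$, and they touch $v$ only if every sample of that plan contains $v$. So all in-degrees and out-degrees of $X_j$ are at most $\Delta/2+\Delta/100$, and $X_j$ is $\theta$-sparse. Draw a path independently from each bundle of the $j$th plan, conditioned on avoiding $X_j$. This is possible by (4). Let $P_j$ be a source-sink path contained in the resulting walk.

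The path $P_j$ shares no edge with an earlier path. For the edges drawn from its bundles this holds by the choice of $X_j$. Its fixed edges were avoided by the bundles of the earlier plans. They also differ from the fixed edges of those plans, which had been deleted before the $j$th plan was made.

Finally we bound the probability of giving up. Let $\sigma$ be the sum, over the steps of the $j$th plan, of the unconditioned probability that the step contains $v$. By independence, $\mu_j(v)\ge1-e^{-\sigma}\ge\frac12\min\{1,\sigma\}$. By (4), whatever the earlier paths are, $P_j$ contains $v$ with probability at most $\min\{1,4\sigma\}\le8\mu_j(v)$. So the number $Y$ of constructed paths through $v$ satisfies
$$\mathbb E[2^Y]\le\prod_j(1+8\mu_j(v))\le e^{0.08\Delta}.$$
Consequently $\Pr[Y\ge\Delta/2]\le e^{0.08\Delta}2^{-\Delta/2}\le e^{-\Delta/4}\le n^{-5}$. With probability $1-o(1)$ we build all $N_\theta$ paths. Together with (5), this proves the theorem for the graphs considered so far.

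*Arbitrary capacities.* Merge parallel edges. The fractional routing problem then has at most $2n^2$ constraints, so it has an optimal solution supported on at most $2n^2$ paths.

Suppose that $F\ge4n^2$. Rounding this solution down gives a routing of size at least $F/2$. Take an optimal solution $(x,z)$ of (1), and drop the pairs with $z_i\ge1/2$, at cost at most $2F$. For the other pairs, $2x$ is a fractional multicut. Gupta's theorem [7] states that a fractional multicut in a directed graph with edge capacities can be rounded in polynomial time, losing a factor $O(\sqrt n)$. Hence $\tau=O(\sqrt n)\nu$.

Suppose instead that $F<4n^2$. Replace each edge $e$ by $\min\{c_e,n^3\}$ parallel unit edges, and apply the algorithm above. Its routing is valid in the original instance, so it has fewer than $4n^2$ paths. By (5), its multicut costs less than $n^3$, and so does not contain all copies of any edge with $c_e\ge n^3$. Drop the same pairs in the original instance, and delete the edges all of whose copies were deleted. This is a multicut of no greater cost. □

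## 4 Further observations

The definition of $\rho_\theta$ involves all acyclic subgraphs, but the algorithm does not need to know all links.

**Theorem 4.1.** *For a directed graph with integer capacities, a randomized algorithm finds in expected polynomial time a routing and a multicut whose cost is at most $\sqrt n\,2^{O(\sqrt{\log n})}$ times the size of the routing.*

*Proof.* The treatment of arbitrary capacities needs only linear programming and Gupta's algorithm, so we consider the main loop. For a given $H$, dynamic programming computes all values $W_\theta(a,b)$ and draws random paths. Smoothness can be tested greedily, so we can draw from a bundle by rejection. By (4), the same holds for the conditioned draws.

In each iteration we keep, for every $\theta\in\Theta$, a list of known $\theta$-links with their witnesses. Initially the lists contain the current edges, and the list for the smallest $\theta$ also contains one remaining connected pair. We compute $\rho_\theta$ from known links only. Our proofs rely on a link being known in just two further places. Theorem 1.1 uses the links witnessed by the maximum flow in its proof, and Corollary 2.3 uses the $2\theta$-links witnessed by the subgraphs of the plan. When we construct a blocking set, we compute all these links. Call the sample *revealing* if one of them is not on its list. For a sample which is not revealing, the bound of Corollary 2.3 holds.

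Before accepting a plan in Step 1, we test $n^3$ independent samples. If one is revealing, we add the new link and repeat Step 1. This happens at most $n^2|\Theta|$ times per iteration. A plan whose sample is revealing with probability more than $n^{-2}$ passes the test with probability at most $e^{-n}$. We store the lists with each accepted plan.

In Step 3 we draw a fresh sample, and give up if it is revealing. This step is executed at most $n|\Theta|$ times, so we give up here with probability $o(1)$. The rest of the analysis is unchanged. The output can be checked, and we repeat until it is as required. □

**Corollary 4.2.** *Directed EDP has a randomized $\sqrt n\,2^{O(\sqrt{\log n})}$-approximation, and its flow relaxation has integrality gap at most this factor. Also, Theorems 3.1 and 4.1 hold for integer vertex capacities, where sources and sinks have capacities and may be deleted.*

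*Proof.* The first statement holds because every multicut costs at least $F$, and $F\ge\nu$. For the second, replace each vertex $v$ by an edge $(v^-,v^+)$ with the capacity of $v$. Replace each edge $(u,v)$ by an edge $(u^+,v^-)$ with the capacity of $u$, and each pair $(s,t)$ by $(s^-,t^+)$. Routings correspond exactly. In a multicut, $(u^+,v^-)$ can be exchanged for $(u^-,u^+)$ at no extra cost. □

For unit vertex capacities, which is the formulation used in [9], bundles are unnecessary and the bound is sharper.

**Theorem 4.3.** *If a directed graph has at most $\nu$ vertex disjoint paths joining source-sink pairs, then $O(\nu\sqrt{n\log n})$ vertices, possibly including sources and sinks, meet all such paths.*

*Proof.* We may assume that $n$ is large. Let $P$ be a shortest path among all those joining a pair in the current graph, and let $L$ be its length. If $L\le\sqrt{n\log n}$, delete its vertices.

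Otherwise split $P$ into at most five subpaths of length at most $L/4$. For each of them, follow the proof of Theorem 1.2 with ordinary distances and with $B_j=\{v\in V':\mathrm{dist}(p,v)\le j\}$. Some $j\le L/5$ satisfies $|B_{j+1}|\le(1+O(\log n)/L)|B_j|$. We put $B_{j+1}\setminus B_j$ into the cut and remove $B_{j+1}$ from $V'$. Over both directions and all subpaths, this deletes $O(n\log n/L)$ vertices. A surviving $s$–$t$ path which meets $P$ would give $\mathrm{dist}(s,t)\le2(L/4+L/5)<L$, so no such path joins a source-sink pair.

In both cases we delete $O(\sqrt{n\log n})$ vertices, and all paths chosen later avoid $P$. So after at most $\nu$ rounds no pair is connected. □

## 5 The exponent is tight even for special graphs

For completeness we recall the lower bound. It is the directed form of the grid example of Garg, Vazirani and Yannakakis [6] (see also [8]).

**Theorem 5.1.** *For infinitely many $n$ there is a planar acyclic graph with $n$ vertices and unit edge capacities in which $\nu=1$ and $\tau=\Omega(\sqrt n)$.*

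*Proof.* Draw $k$ segments from the left side of a rectangle to its right side, so that every two cross in the interior and no three meet in a point. Direct them to the right, and let $s_i$ and $t_i$ be the ends of segment $i$. Replace each crossing by a short edge which both segments traverse. The resulting graph is planar and acyclic, and has $n=k^2+k$ vertices.

Each edge lies on at most two segments, so $\tau\ge k/2$. The sinks appear in the reverse order of the sources, so by planarity any two paths for different pairs share a nonterminal vertex. Each such vertex has in-degree one or out-degree one, so the paths share an edge. Two paths for the same pair share their first edge. Hence $\nu=1$. □

Theorems 3.1 and 5.1 show that the worst-case ratio $\tau/\nu$ is $n^{1/2+o(1)}$. The only superpolylogarithmic loss in our proof comes from the splitting in Theorem 2.1. We do not know whether $\tau=O(\sqrt n)\,\nu$ always holds.
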